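# On the Size of Universal Democratic Networks of Depth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A democratic network is a circuit of majority units, with weights in $\{-1,0,+1\}$, thresholds $\pm\frac12$ and no multiple connections. It is non-degenerate when no function is computed twice in it. Mayoraz proved that non-degenerate networks of depth 3 are universal and that depth 2 suffices if units may be duplicated. He asked whether the duplication can be avoided.

We prove that every Boolean function of $n$ arguments, for every $n$, is computed by a non-degenerate democratic network of depth at most 2 and size $O(2^n/n)$. This size is optimal up to a constant factor for almost all functions, even among degenerate networks and even if the output unit may have arbitrary real weights.

## 1 Introduction

A majority unit is a linear threshold unit whose weights are $-1$, $0$ or $+1$ and whose threshold only breaks ties. In circuit complexity, repeated wires and gates are usually allowed, and such units then simulate arbitrary threshold units at a small cost in depth [7]. Mayoraz [11] studied what remains when repetition is forbidden. He obtained two universality results:

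- every Boolean function has a non-degenerate democratic network of depth 3;
- every Boolean function has a democratic network of depth 2 in which hidden units are duplicated.

The second construction starts, like that of Bruck [3], from the polynomial of the function. It spends $2^\ell$ units on a monomial of degree $\ell$, before any duplication. Whether depth 2 and non-degeneracy can be had together was checked by computer for $n\le4$ and left open in [11]. We know of no later answer.

Two related size bounds are known. Every function is a weighted threshold of at most $\frac34 2^n$ parities [12]. With unrestricted threshold units, a covering of the cube by Hamming balls gives depth 2 and size $O(2^n/n)$. That construction needs units which cut off small corners of the cube. It does not apply to majority units, whose hyperplanes all pass next to the centre.

This paper answers Mayoraz's question for all $n$ (proposition 3.1). It also shows that the size needed in the worst case is $\Theta(2^n/n)$ (propositions 4.1 and 4.2).

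Several classical ideas enter the proofs: rounding a vertex of a polytope, as in discrepancy theory [1]; Maurey's sampling argument [13]; and Bonami's induction for fourth moments [2]. Lemma 5.1 uses a Riesz product, in a way close to Eldan's stochastic localization [5]. Correcting the worst errors in rounds of decreasing size, as in lemma 5.4, is an idea used by Kim and Roche [9] for the binary perceptron.

Section 2 fixes the model, and section 3 proves universality. Section 4 states the size bounds and introduces the components of the small networks. Section 5 shows how sampling errors are cancelled, and section 6 completes the construction. Open questions are collected in the last section.

## 2 Majority functions and their spectra

Let $\mathbb B=\{-1,+1\}$ and $N=2^n$. For $w\in\{-1,0,+1\}^n$, the *fan-in* $|w|$ is the size of the support of $w$. We write $w^S=\prod_{i\in S}w_i$ and $g_w(b)=\operatorname{sgn}(w^\top b+\frac12)$.

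**Definition 2.1** The *majority functions* on $\mathbb B^n$ are the functions $\operatorname{sgn}(w^\top b\pm\frac12)$. A *democratic network* is a feedforward circuit of units computing majority functions, without parallel connections. It is *non-degenerate* if distinct sub-circuits compute distinct functions [11].

A majority function needs only one unit. For any other $f$, it is enough to find a sum $G$ of distinct majority functions, with coefficients $\pm1$, such that $fG>0$ everywhere.

Real functions on $\mathbb B^n$ are identified with their vectors of Fourier coefficients $\hat h(S)$, and $\|\cdot\|$ is the Euclidean norm. The *level* of $S$ is $\ell=|S|$. The super Catalan numbers [6] are
$$K(k,j)=\frac{(2k)!\,(2j)!}{k!\,j!\,(k+j)!}=\frac2\pi\int_0^{\pi/2}(2\sin\theta)^{2k}(2\cos\theta)^{2j}\,d\theta .$$

**Lemma 2.1** Let $|w|=t\ge\ell$, $k=\lfloor\ell/2\rfloor$ and $j=\lfloor t/2\rfloor-k$. Then $\hat g_w(S)=\alpha_t(\ell)w^S$, where $\alpha_t(\ell)=0$ if $t$ is odd and $\ell$ is even, and $\alpha_t(\ell)=(-1)^k4^{-k-j}K(k,j)$ otherwise.

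**Proof:** Put $y=w^\top b$. For even $t$, Dirichlet's integral gives
$$g_w(b)=\frac2\pi\int_0^{\pi/2}\frac{\sin (y+1)\theta}{\sin\theta}\,d\theta . \tag{1}$$
For odd $t$, the same holds with $y$ in place of $y+1$. Now expand $e^{\mathrm i\theta y}=\prod_{w_i\ne0}(\cos\theta+\mathrm i\,w_ib_i\sin\theta)$. △

Let $W_t(\ell)=\binom t\ell\alpha_t(\ell)^2$ and $\beta_k=4^{-k}\binom{2k}k$. For even $t$, the lemma yields
$$W_t(2k)=\beta_k\beta_j\beta_{k+j},\qquad W_t(2k+1)=\tfrac{2j}{2k+1}\,\beta_k\beta_j\beta_{k+j}. \tag{2}$$
Also $W_{2k+1}(2k+1)=\beta_k^2$.

**Remark 2.1** Three tail bounds will be used.

1. A sum of $m$ independent variables, each confined to an interval of length $a$, exceeds its mean by $y$ or more with probability at most $e^{-2y^2/(ma^2)}$. The same bound holds for the largest centred partial sum, and for a sum sampled without replacement (Hoeffding [8]).
2. If $U$ has law $\mathrm{Beta}(a,a')$, then $\Pr(|U-\mathbf EU|>y)\le2e^{-2(a+a'+1)y^2}$ ([10], theorem 1).
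3. Let $R$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$, with $\mathbf ER=I$. Then $\Pr(\|R\|\ge y)\le d\,(e/y)^{y/\rho}$ for $y\geq1$ ([14], theorem 1.1).

## 3 Universal non-degenerate networks

**Proposition 3.1** For every $n\ge1$, every Boolean function of $n$ arguments is computed by a non-degenerate democratic network of depth at most 2.

The proof rests on the following inequality, in which $\mathcal M$ is the set of all majority functions.

**Lemma 3.2** Every $h:\mathbb B^n\to\mathbb R$ satisfies $\sum_{g\in\mathcal M}|\langle h,g\rangle|\ge\sqrt{0.4\,nN}\,\|h\|$.

**Proof:** Let $A_T$ be the part of the sum coming from the functions with support $T$, and let $t=|T|$. These functions are the $g_w$ if $t$ is odd, and the $\pm g_w$ if $t$ is even. For $S\subseteq T$, summing over the $w$ with support $T$ gives
$$\sum_w w^S\langle h,g_w\rangle=2^t\alpha_t(\ell)\hat h(S).$$
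Put $\mu_k=\min_jK(k,j)$. By lemma 2.1, $A_T\ge2\mu_k|\hat h(S)|$, unless $\ell$ is even and $t$ is odd.

Apply this with $S=T\cap T'$ to both factors of each term of $(\sum_TA_T)^2=\sum_{T,T'}A_TA_{T'}$. Let $r=n-2k$. For even $\ell$, the usable pairs with intersection $S$ correspond to the ordered pairs of disjoint even subsets of an $r$-set. Their number is
$$e_r=\tfrac14\big(3^r+2+(-1)^r\big)\ge2^r(r+4)/10 .$$
This inequality is checked directly for $r\le2$, and follows from $1.5^r\ge0.4(r+4)$ for $r\ge3$. For odd $\ell$, there are $3^{r-1}\ge e_r$ usable pairs.

Next, $K(k,j+1)/K(k,j)=2(2j+1)/(k+j+1)$, so $\mu_k$ is attained at some $j\le(k+1)/3$. Hence $\mu_0,\dots,\mu_3$ are $1,2,4,10$. By the symmetry of $K$,
$$\mu_{k+1}\ge\frac{12k+6}{4k+5}\,\mu_k\ge2.4\,\mu_k\qquad(k\ge3).$$
It follows that $\mu_k^2\ge4^k\max(1,k/2)$. The coefficient collected by $\hat h(S)^2$ is therefore at least $4\mu_k^2e_r\ge0.4\,nN$. △

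We can now prove proposition 3.1.

**Proof:** Let $\Lambda=\sqrt{0.4\,nN}$. The sum in lemma 3.2 is the support function of the convex set $\{\sum_gc_gg:\ |c_g|\le1\}$. This set thus contains the ball of radius $\Lambda$, and in particular $\Lambda f$.

A vertex of the polytope $\{c\in[-1,1]^{\mathcal M}:\sum c_gg=\Lambda f\}$ has at most $N$ non-integer coordinates. Round each of them to a neighbouring integer, independently and without bias, and call $G$ the resulting sum. For each $b$, Hoeffding's bound gives
$$\Pr\big(f(b)G(b)\le0\big)\le e^{-2\Lambda^2/N}=e^{-0.8n}<2^{-n}.$$
So some outcome has $fG>0$ everywhere. △

If inputs are counted as sub-circuits, a hidden unit computing $b_i$ is simply replaced by a direct connection.

## 4 The size of universal networks

**Proposition 4.1** There is a constant $C$ such that every Boolean function of $n\ge1$ arguments is computed by a non-degenerate democratic network of depth at most 2 and size at most $C\,2^n/n$.

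**Proposition 4.2** Let $0<a<1/\log_2\frac32$. Only a vanishing fraction of the Boolean functions are linear threshold functions, with real weights, of the inputs and of at most $a2^n/n$ majority functions.

The lower bound is a counting argument.

**Proof:** Let $m=\lfloor aN/n\rfloor$ and $D=m+n+1$. There are at most $(2e3^n/m)^m$ sets of hidden functions. Each allows at most $(eN/D)^D$ dichotomies of the cube [4]. The product is $2^{(a\log_2(3/2)+o(1))N}$. △

The proof of proposition 4.1 runs to the end of section 6. By proposition 3.1 we may assume that $n$ is large. In estimates, $C$ and $c$ denote positive absolute constants.

The plan is as follows. We write a multiple of $f$ as a real combination of small groups of units, called gadgets, and sample from this combination. The sampling error is random, and a random vector is cheaper to represent than a worst-case one by a factor $\sqrt n$. The error can therefore be cancelled by further samples. Since $f$ itself is not random, we split it into random pieces lying in subspaces of rapidly decreasing dimension.

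**Gadgets.** Let $P(y)=y(3y-4)^{12}$, and let $|w|=t$ be even. Sum $g_{w+w'}$ over all sign vectors $w'$ on $2i$ fixed positions outside the support of $w$. This multiplies the integrand of (1) by $(4\cos^2\theta)^i$. Write $P$ as a sum of terms $\pm y^i$ and give the terms disjoint sets of positions. Then
$$v_w(b)=\frac2\pi\int_0^{\pi/2}P(4\cos^2\theta)\,\frac{\sin (w^\top b+1)\theta}{\sin\theta}\,d\theta \tag{3}$$
is a signed sum of $O(1)$ distinct functions $g_{w+w'}$ with $2\le|w'|\le26$. We call it the *gadget* of $w$.

An even $t$ is *admissible* if $\eta_t=\frac23-\frac n{2t}$ lies in $[n^{-1/3},n^{-1/4}]$. Then $t=\frac34n+O(n^{3/4})$, so the free positions exist. The *scale* of $t$ is $s_t=\eta_t^{12}$. Let $t_0$ be the least admissible number and $s=s_{t_0}\sim n^{-4}$. Changing $t$ by $O(\log n)$ changes $s_t$ by a factor $1+o(1)$.

**Central and regular sets.** Let $\Delta=\sqrt n\log^2n$. A set is *central* if $|\ell-n/2|\le4\Delta$, and $\Pi$ is the projection on the central coordinates. A set $S$ is *regular in* a block $B$ of variables if $|S\cap B|$ is within $\Delta$ of $|B|/2$. With $t_*=2\lfloor0.39n\rfloor$, define
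$$\|z\|_\circ^2=\sum_S\binom n{\min(|S|,t_*)}\hat z(S)^2 .$$
Then $\|z\|_\circ\le\sqrt N\|z\|$ and $\|(I-\Pi)z\|_\circ\le n^{-\omega(1)}\sqrt N\|z\|$. We call $z$ *negligible* if $\|z\|_\circ\le Nn^{-\omega(1)}$.

**Dictionaries.** Take a block $B$ of $r$ variables and a fan-in $t=(\frac34+o(1))r$. The *block family* consists of the vectors
$$u_w=\big(w^S/\sqrt{p(S)}\big)_{S\subseteq B,\ |S|\le t},\qquad p(S)=\binom t{|S|}\Big/\binom r{|S|},$$
for $w\in\{-1,0,1\}^B$ with $|w|=t$. For uniform $w$ we have $\mathbf Eu_wu_w^\top=I$. The level-$\ell$ part of every $u_w$ has squared norm $\binom r\ell$.

Let $\gamma$ be the constant of lemma 4.3 below. Partition the variables into two blocks $B_1,B_2$ of size $\lfloor\gamma n\rfloor$ and two blocks $B_3,B_4$ whose sizes differ by at most 1. A set is *regular* if it is regular in all four blocks; it is then central. For each admissible $t$, fix integers $t(B)=t|B|/n+O(1)$ with sum $t$.

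**Definition 4.1** A *dictionary* of admissible fan-in $t$ is a family $(u_\omega)_{\omega\in\Omega}$, together with a linear map $\Psi$ sending each $u_\omega$ to a gadget. There are three kinds.

- *Plain.* This is the block family on all $n$ variables, with $p$ written $p_t$. The map $\Psi=\Phi_t$ is the diagonal map with $\Phi_tu_w=v_w$.
- *Split, with shift $i=O(\sqrt{n\log n})$.* This is the tensor product of the four block families with fan-ins $t(B_1)$, $t(B_2)$, $t(B_3)+i$, $t(B_4)-i$. Let $p_{t,i}$ be the product of their functions $p$. Then $\Psi=\Phi_{t,i}=\Phi_t\sqrt{p_{t,i}/p_t}$.
- *Thinned, with density $\varepsilon\in[1/n,1]$.* Start from a split dictionary and a block $B\in\{B_1,B_2\}$. Take a list $a_1,\dots,a_M$ of $M=\varepsilon2^{|B|}$ indices of the family of $B$, such that the map $J:\mathbf e_k\mapsto u_{a_k}/\sqrt M$ has norm at most $n$. Replace that family by the vectors $\sqrt M\mathbf e_k$ of $\mathbb R^M$, and put $\Psi=\Phi_{t,i}J$.

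An operator on one tensor factor acts as the identity on the others. A split dictionary is said to have density 1.

A family in $\mathbb R^d$ is a *frame* if, with $L=d^\gamma$ and $\omega$ uniform,
$$\|u_\omega\|^2=d,\qquad\mathbf Eu_\omega u_\omega^\top=I,\qquad\mathbf E\langle y,u_\omega\rangle^4\le dL^{-100}\|y\|^4\quad\text{for all }y .$$

**Lemma 4.3** For some absolute $\gamma\in(0,10^{-3}]$, all large block families and all dictionaries are frames.

**Proof:** Only the fourth moment needs an argument. Give a single weight $w$ the values $0,+1,-1$ with probabilities $\frac14,\frac38,\frac38$. Put $\varphi_0=\sqrt2\,3^{-|w|/2}$ and $\varphi_1=\sqrt2\,w\varphi_0$. Then
$$\mathbf E(y_0\varphi_0+y_1\varphi_1)^4=\tfrac43y_0^4+4y_0^2y_1^2+\tfrac43y_1^4\le\tfrac53(y_0^2+y_1^2)^2 .$$
For $r$ independent weights, let $\varphi_S$ be the product of $\varphi_1$ on $S$ and $\varphi_0$ off $S$. Induction and Cauchy–Schwarz give $\mathbf E(\sum y_S\varphi_S)^4\le(5/3)^r\|y\|^4$.

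The event $|w|=t$ has probability $2^{-o(r)}$. Conditioned on it, $w$ is uniform and $\varphi_S=(2^{r+\ell}3^{-t}p(S))^{1/2}u_w(S)$. By Stirling's formula, the $r$-th root of this factor tends to 1 as $r\to\infty$ and $\ell/r\to\frac12$. So there is an absolute $\delta>0$ such that a unit vector $y$ on a single level with $|\ell/r-\frac12|\le\delta$ has $\mathbf E\langle y,u_w\rangle^4\le1.9^r$.

On any other level, $\langle y,u_w\rangle^2\le\binom r\ell\le2^{(1-c)r}$, and this also bounds the fourth moment. The triangle inequality over the levels gives the constant $2^{(1-\kappa)r}$ for the whole block, with an absolute $\kappa\in(0,1)$.

The family $\sqrt M\mathbf e_k$ has constant $M$. By Minkowski's inequality, the constants multiply under tensor products. A dictionary therefore has constant at most $16d\,2^{-\kappa n/2}$, and $\gamma=\kappa/1000$ works. △

**Lemma 4.4** Let $t$ be admissible.

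(a) On central sets, $\Phi_t(S)=(1+O(n^{-1/7}))\,s_t\,\phi(S)$, where $\phi$ does not depend on $t$ and $\binom n\ell\phi(S)^2=\Theta(n^{-3/2})$.

(b) On regular sets, $\Phi_{t,0}(S)=(1+O(n^{-1/7}))\,s_t\,\Phi_*(S)$, where
$$\Phi_*=(3/2)^{3/4}e^{-\chi/2}\phi,\qquad\chi(S)=\sum_B\frac{(|S\cap B|-\ell|B|/n)^2}{|B|}.$$

(c) In every dictionary, $\|\Psi y\|_\circ\le n^{O(1)}\|y\|$.

**Proof:** (a) Expanding (3) as in lemma 2.1 gives
$$\Phi_t(S)=\alpha_t(\ell)\sqrt{p_t(S)}\;\mathbf EP(4-4U),\qquad U\sim\mathrm{Beta}(k+\tfrac12,j+\tfrac12),$$
where $U$ stands for $\sin^2\theta$. Here $P(4-4U)=4\cdot12^{12}(1-U)(\frac23-U)^{12}$ and $\mathbf EU=\ell/t+O(1/n)$. By remark 2.1, $U=\frac n{2t}+O(\Delta/n)$ outside an event of probability $n^{-\omega(1)}$. Hence
$$\mathbf EP(4-4U)=(1+O(n^{-1/7}))\,\tfrac43\,12^{12}s_t,\qquad\mathbf EP(4-4U)^2=O(s_t^2). \tag{4}$$
Finally $\binom n\ell\alpha_t(\ell)^2p_t(S)=W_t(\ell)$. By (2), this is $(1+O(n^{-1/4}))n^{-3/2}$ times a constant depending only on the parity of $\ell$.

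(b) Write the hypergeometric law as four binomials of parameter $\ell/t$, conditioned on their sum. Stirling's formula gives, for regular $S$,
$$\binom t\ell^{-1}\prod_B\binom{t(B)}{|S\cap B|}=(1+O(n^{-1/3}))\,c_0\,\sigma^{-3}e^{-n\chi/(2\sigma^2)},\qquad\sigma^2=\ell(1-\ell/t), \tag{5}$$
with $c_0=(2\pi)^{-3/2}\prod_B(|B|/n)^{-1/2}$. This also holds for $t=n$ and $t(B)=|B|$. Up to a factor $1+O(n^{-1/4})$, $\sigma^2$ equals $n/6$ in the first case and $n/4$ in the second. The quotient of the two expressions is $p_{t,0}/p_t$. Since $\chi=O(\log^4n)$, it equals $(1+O(n^{-1/5}))(3/2)^{3/2}e^{-\chi}$.

(c) We have $\binom n\ell\Phi_t(S)^2\le\|v_w\|^2=O(1)$. The weight vectors of a split dictionary form a fraction $n^{-O(1)}$ of those of the plain one, so $p_{t,i}\le n^{O(1)}p_t$. Lastly $\|J\|\le n$. △

Part (a) implies
$$\|\Phi_t^{-1}\Pi z\|\le Cs_t^{-1}\sqrt{nN}\,\|z\|,\qquad\|\Phi_t^{-1}\Pi z\|\le n^{O(1)}\|z\|_\circ . \tag{6}$$

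## 5 Cancellation of sampling errors

Consider a frame, and give $\Omega$ the uniform probability. Let $\|\cdot\|_F$ be the Frobenius norm. For a function $\varphi$ on $\Omega$ and a matrix $A$,
$$\|\mathbf E\varphi u\|\le\|\varphi\|_2,\qquad\|u^\top Au\|_2\le\sqrt d\,\|A\|_F,\qquad\|\mathbf E\varphi uu^\top\|_F\le\sqrt d\,\|\varphi\|_2 . \tag{7}$$
The first is Bessel's inequality. The second follows from $|u^\top Au|\le\sqrt d\|Au\|$, and the third is its dual. Define the norm
$$\operatorname{cost}(y)=\min\{\|\varphi\|_1+L^{-3}\|\varphi\|_2:\ \mathbf E\varphi u=y\}.$$
Taking $\varphi=\langle y,u\rangle$ shows that $\operatorname{cost}(y)\le2\|y\|$. Random vectors are much cheaper.

**Lemma 5.1** Let $d$ be large and $m\ge d/L$. Let $Y_1,\dots,Y_m$ be martingale differences in $\mathbb R^d$ with conditional covariance matrices $\Sigma_i$. Suppose that
$$\sum_i\mathbf E\|Y_i\|^2\le1,\qquad\|Y_i\|^2\le\frac{L^4}m,\qquad\|\Sigma_i\|_F\le\frac{L^4}{m\sqrt d}.$$
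Then $\mathbf E\operatorname{cost}(\sum Y_i)\le C/\sqrt{\log d}$.

**Proof:** Here $\mathbf E_{i-1}$ is the conditional expectation given the past, for fixed $\omega$, and $\mathbf E$ averages over everything. Put $\beta=(\ln L)/256$ and $a=\beta^{-1/2}$. Define the following functions of $\omega$:
$$\xi_i=\langle Y_i,u\rangle,\qquad V_i=\mathbf E_{i-1}\xi_i^2=u^\top\Sigma_iu,\qquad a_i=a(1+V_1+\dots+V_i).$$
Let $\zeta_i$ be $\xi_i1_{|\xi_i|\le a/2}$ minus its conditional mean, and set
$$h_i=\prod_{j\le i}(1+\zeta_j/a_j),\qquad\varphi=\sum_ih_{i-1}\zeta_i .$$
We show that $\varphi$ has small norms and almost represents $\sum Y_i$.

*Moments.* Since $|\zeta_i|\le a$, the $h_i$ form a nonnegative martingale with $h_0=1$. A telescoping sum gives $\sum V_i/a_i^2\le\beta$. Also $(1+y)^8\le1+8y+256y^2$ for $|y|\le1$. Hence $\mathbf Eh_i^8\le e^{256\beta}=L$.

*Truncation.* Let $e_i=\mathbf E_{i-1}\xi_i^21_{|\xi_i|>a/2}$, so that $e_i\le V_i$. The frame condition gives $\mathbf Ee_i\le4\beta\mathbf E\xi_i^4\le4\beta L^{-91}/m$. By (7), $\|V_i\|_2\le L^4/m$. Hölder's inequality then gives
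$$\sum_i\mathbf Eh_{i-1}^2(\xi_i-\zeta_i)^2\le\sum_i(\mathbf Eh_{i-1}^8)^{1/4}(\mathbf Ee_i)^{1/2}(\mathbf EV_i^2)^{1/4}\le L^{-43}. \tag{8}$$

*The tilted frame stays nearly isotropic.* The matrices $M_i=\mathbf E_\omega(h_i-1)uu^\top$ form a martingale. Its increments are $\mathbf E_\omega g\zeta_iuu^\top$, with $g=h_{i-1}/a_i\le\sqrt\beta\,h_{i-1}$. Let primes refer to an independent copy of $\omega$. By Cauchy–Schwarz,
$$\mathbf E_{i-1}\|\mathbf E_\omega g\xi_iuu^\top\|_F^2=\mathbf E_{\omega,\omega'}\,gg'\,(u^\top\Sigma_iu')\langle u,u'\rangle^2\le\|\Sigma_i\|_F\,\big(d^3L^{-100}\,\mathbf E_\omega g^4\big)^{1/2}.$$
Sum over $i$, and use (7) and (8) to pass from $\xi_i$ to $\zeta_i$. This gives $\mathbf E\|M_i\|_F^2\le dL^{-42}$.

Jensen's inequality, applied to each eigenvalue, gives $\operatorname{tr}M_i^6\le d\,\mathbf E_\omega(h_i-1)^6$. So $\mathbf E\operatorname{tr}M_i^6\le2dL$, and Cauchy–Schwarz gives $\mathbf E\operatorname{tr}M_i^4\le dL^{-20}$.

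*The error.* We have
$$\mathbf E_\omega\varphi u-\sum_iY_i=\sum_iM_{i-1}Y_i-\sum_i\mathbf E_\omega h_{i-1}(\xi_i-\zeta_i)u .$$
The first sum on the right has mean square $\sum\mathbf E\operatorname{tr}(M_{i-1}^2\Sigma_i)\le L^{-6}$. The second has mean square at most $L^{-43}$. The expected cost of the error is thus $O(L^{-3})$.

*The norms of $\varphi$.* First, $\mathbf E\varphi^2\le\sum\mathbf Eh_{i-1}^2V_i\le L^5$. Next, summation by parts gives
$$\varphi=\sum_ia_i(h_i-h_{i-1})=a_mh_m-a-a\sum_iV_ih_{i-1}.$$
Since $\mathbf E\varphi=0$ and $h_m\ge0$,
$$\mathbf E|\varphi|\le2a\Big(1+\sum_i\mathbf E\operatorname{tr}\big((I+M_{i-1})\Sigma_i\big)\Big)\le2a(2+L^{-17}).$$
Adding the three contributions proves the lemma. △

Let $y$ have cost at most $m$ in a dictionary, and let $\varphi$ attain this cost. A *round of length $m$* consists of $m$ independent draws. Each draw selects $\omega$ with probability $|\varphi(\omega)|/(m|\Omega|)$ and gives it the sign of $\varphi(\omega)$. With the remaining probability it selects nothing.

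Let $X_i$ be the signed vector $u_\omega$ of draw $i$ (zero for an empty draw), minus its mean $y/m$. The signed sum $G$ of the selected gadgets satisfies
$$\Psi y=G-\Psi\sum_iX_i .$$
Two draws *conflict* if they share a unit.

**Lemma 5.2** Suppose that $N2^{-o(n)}\le m\le N$.

(a) With probability $1-o(1)$, there are at most $N^{0.47}$ conflicting pairs.

(b) Let $T_i$ be linear maps of norm $2^{o(n)}$ into the space of a second dictionary, each determined by the draws before $i$. If $\mathbf E\|T_iX_i\|^2\le\tau$ for all $i$, where $\tau\ge N2^{-o(n)}$, then
$$\mathbf E\operatorname{cost}\Big(\sum T_iX_i\Big)\le C\sqrt{m\tau/n}.$$
For a fixed map $T$, one has $\mathbf E\|TX_i\|^2\le\max_\omega\|Tu_\omega\|^2$.

**Proof:** (a) Outside the thinned block, if there is one, there are at least $N^{1.55}$ weight vectors, because $\binom r{3r/4}2^{3r/4}>2^{1.56r}$. Since $\|\varphi\|_2\le L^3m$, the squared probabilities of the weight vectors in a draw sum to at most $L^6N^{-1.55}$. Conflicting vectors differ in at most 52 positions. The expected number of conflicts is therefore at most $n^{O(1)}m^2L^6N^{-1.55}\le N^{0.46}$.

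(b) We have $\|X_i\|\le2\sqrt N$. The covariance of $X_i$ is dominated by $\mathbf E|\varphi|uu^\top/m$, so by (7) its Frobenius norm is at most $L^3\sqrt N$. Both dictionaries have dimension $N2^{-o(n)}$. Lemma 5.1 thus applies to $Y_i=T_iX_i/\sqrt{m\tau}$. △

In each round below, we bound the expectations of at most five nonnegative quantities. We then fix an outcome in which each is at most ten times its bound and (a) holds. Conflicts are removed at the very end.

**Lemma 5.3** If $\|z\|_\circ\le Nn^{-15}$, then $\|z-G\|_\infty\le s\sqrt N/n$ for some signed sum $G$ of at most $N/n$ functions $g_w$. All of them have $|w|\ge t_*$, and at most $N^{0.47}$ pairs of them coincide.

**Proof:** Let $z_\ell$ be the level-$\ell$ part of $z$, and let $t=\max(\ell,t_*)$. For $|w|=t$, put
$$\varphi_\ell(w)=\sum_{|S|=\ell}\frac{\hat z(S)w^S}{\alpha_t(\ell)p_t(S)},\qquad p_t(S)=\binom t\ell\Big/\binom n\ell .$$
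Then $\mathbf E_w\varphi_\ell(w)g_w=z_\ell$. The formulas of section 2 give $W_t(\ell)\geq n^{-3}$, so
$$\|\varphi_\ell\|_2^2=\binom n\ell\frac{\|z_\ell\|^2}{W_t(\ell)}\le n^3\binom n\ell\|z_\ell\|^2 .$$
Summing over $\ell$ gives $z=\sum_w\nu_wg_w$, with
$$\sum|\nu_w|\le Nn^{-12},\qquad\sum\nu_w^2\le\frac{n^{O(1)}\|z\|_\circ^2}{\binom n{t_*}2^{t_*}}\le N^{0.465}.$$
Make $m=\lceil Nn^{-12}\rceil$ signed draws with probabilities $|\nu_w|/m$. The expected number of coincidences is at most $\sum\nu_w^2$. With probability at least $\frac12$, Hoeffding's bound gives an error $O(\sqrt{mn})=o(s\sqrt N/n)$ at all $N$ points. △

**Lemma 5.4** Suppose that $\operatorname{cost}(y)\le N/n$ in the plain dictionary of fan-in $t_0$. Then
$$\Phi_{t_0}y=G+e+z,\qquad\|e\|_\infty\le C_0s\sqrt N/n,$$
where $z$ is negligible and $C_0$ is absolute. Here $G$ comes from $O(\log n)$ rounds of total length $O(N/n)$, in the plain dictionaries of fan-ins $t_0,t_0+30,t_0+60,\dots$

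**Proof:** Round $k\ge0$ has fan-in $t=t_0+30k$ and length $m=\lceil4^{-k}N/n\rceil$. It starts from a vector of cost at most $m$. Put $\lambda=\lambda_0+k$, where $\lambda_0$ is a large constant.

Split (3) as $v_w=v'_w+v''_w$, where $v'_w$ comes from the angles with $|\sin^2\theta-\frac n{2t}|\le\lambda/\sqrt n$. Correspondingly $\Phi_t=\Phi'+\Phi''$, and $|\Phi'|,|\Phi''|\le|\Phi_t|$ because $P\ge0$ on $[0,4]$. We need three estimates.

- Directly from (3), $\|v'_w\|_\infty\le\rho:=C\lambda s/\sqrt n$.
- The squared Fourier mass of $e^{\mathrm i\theta w^\top b}$ is distributed over the levels as a binomial with parameters $t$ and $\sin^2\theta$. Hence $\|(I-\Pi)v'_w\|\le e^{-c\log^4n}$.
- If $|\ell-n/2|\le\lambda\sqrt n/4$, then (4), Cauchy–Schwarz and the Beta tail bound give $(\Phi''/\Phi_t)^2\le Ce^{-c\lambda^2}$. There are at most $2Ne^{-\lambda^2/8}$ other sets. Hence $\|\Phi_{t+30}^{-1}\Pi v''_w\|^2\le CNe^{-c\lambda^2}$.

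Let $Z_i$ be the set of points $b$ at which some partial sum of $\Phi'X_1,\dots,\Phi'X_{i-1}$ exceeds $2\rho\lambda\sqrt m$ in absolute value. The terms are bounded by $2\rho$, so $\Pr(b\in Z_i)\le2e^{-\lambda^2/2}$. With $H_i=1_{Z_i}\Phi'+\Phi''$, the error of the round is
$$\Phi_t\sum X_i=\sum(1-1_{Z_i})\Phi'X_i+\sum\Pi H_i\Pi X_i+\sum(I-\Pi)H_iX_i+\sum\Pi1_{Z_i}\Phi'(I-\Pi)X_i .$$

The first sum is a stopped sum, bounded everywhere by $2\rho(\lambda\sqrt m+1)$. The last two are martingales whose increments have $\circ$-norm at most $\sqrt Nn^{-\omega(1)}$. They are negligible in mean square.

The second sum is $\Phi_{t+30}\sum T_iX_i$, with $T_i=\Phi_{t+30}^{-1}\Pi H_i\Pi$. These maps have norm $2^{o(n)}$ by lemma 4.4(a). By (6) and the three estimates,
$$\mathbf E\|T_iX_i\|^2\le Cs^{-2}nN\big(\rho^2e^{-\lambda^2/2}+e^{-c\log^4n}\big)+CNe^{-c\lambda^2}\le CNe^{-c'\lambda^2}$$
for an absolute $c'>0$. For large $\lambda_0$, lemma 5.2 gives an outcome in which $-\sum T_iX_i$ has cost at most $4^{-k-1}N/n$. This vector starts the next round.

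As soon as $m\le Nn^{-12}$, we make one last round and bound its whole error by $O(\sqrt{mn})$, as in lemma 5.3. The bounded parts add up to at most $C\sum_k(\lambda_0+k)^22^{-k}s\sqrt N/n$. △

## 6 Construction of the small networks

Gadgets of large scale are needed to produce $f$, but their sampling errors are too large for lemma 5.4. The next lemma reduces such errors, at a price proportional to the density of the dictionary.

**Lemma 6.1** Let $\operatorname{cost}(y)\le\varepsilon N/n$ in a split or thinned dictionary of fan-in $t$, shift 0 and density $\varepsilon$. Let $q$ be an integer with $1\le q=O(\log n)$, and let $h=\lfloor\sqrt{n/q}\rfloor$. Then
$$\Psi y=G+\Phi_{t_0}y'+z,\qquad\operatorname{cost}(y')\le Ce^{-cq}\,\frac{s_t}s\,\frac Nn,$$
where $z$ is negligible and $y'$ belongs to the plain dictionary of fan-in $t_0$. Here $G$ comes from $q+2$ rounds of length $O(\varepsilon N/n)$, in the given dictionary with shifts $0,h,\dots,(q+1)h$.

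**Proof:** Write $\ell_3=|S\cap B_3|$ and $\ell_4=|S\cap B_4|$. The coordinates that are not regular in both $B_3$ and $B_4$ carry squared norm at most $Nn^{-\omega(1)}$ in each $u_\omega$. By lemma 4.4(c), the error of a round on these coordinates is negligible. From now on we consider only the other coordinates.

On them, the diagonal map $\Theta_i=\sqrt{p_{t,ih}/p_{t,(i+1)h}}$ rewrites a vector of shift $ih$ as a vector of shift $(i+1)h$ with the same image under $\Psi$. Since $\binom{y-1}\ell/\binom y\ell=1-\ell/y$, the entry $\Theta_i^2$ is a product of $h$ factors
$$\frac{1-\ell_3/y_3}{1-\ell_4/y_4},\qquad y_3=t(B_3)+O(qh),\quad y_4=t(B_4)+O(qh).$$
Each factor is $1+O((|\ell_3-\ell_4|+qh)/n)$. Thus $\Theta_i^2\le\exp(C+C|\ell_3-\ell_4|/\sqrt n)$.

For a uniformly random set, $(\ell_3-\ell_4)/\sqrt n$ has Gaussian tails. Hence $\|\Theta_iu_\omega\|^2\le C\varepsilon N$, and also $\|\Theta_i\|=2^{o(n)}$. Take $m=\lceil C_1\varepsilon N/n\rceil$ with $C_1$ large. By lemma 5.2, the error of a round of length $m$ has cost at most $C\sqrt{m\varepsilon N/n}\le m$ at the next shift. Each round can therefore cancel the error of the preceding one, up to the round of shift $qh$.

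Split the error of that round into two parts.

*The part with $\ell_3-\ell_4>\frac12\sqrt{qn}$.* These coordinates carry squared norm at most $Ce^{-cq}\varepsilon N$ in $\Theta_qu_\omega$. This part is therefore cancelled by a last round, of shift $(q+1)h$ and length $m'=\lceil Ce^{-cq}m\rceil$.

*The part with $\ell_3-\ell_4\le\frac12\sqrt{qn}$.* We send it to the plain dictionary by $\Phi_{t_0}^{-1}\Pi\Psi$, and do the same with the error of the last round. This map has norm $n^{O(1)}$, by (6) and lemma 4.4(c). What $\Pi$ discards is negligible, since $\|v_w\|=O(1)$.

By lemma 4.4(a), $\|\Phi_{t_0}^{-1}\Pi v_w\|^2\le2N(s_t/s)^2$ whenever $|w|=t$. Within a level, this mass is spread evenly over the subsets of the support of $w$. At shift $qh$, a random such subset of central size has $\mathbf E(\ell_3-\ell_4)=(\frac43+o(1))\sqrt{qn}$. By Hoeffding's bound, only a fraction $e^{-cq}$ of the mass has $\ell_3-\ell_4\le\frac12\sqrt{qn}$.

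Lemma 5.2 thus applies with length $m$ and $\tau=2e^{-cq}N(s_t/s)^2$ for this part, and with length $m'$ and $\tau=2N(s_t/s)^2$ for the last round. Both give the stated bound. △

The next lemma creates randomness by thinning one block. It involves two fan-ins, because consecutive pieces of $f$ will have different scales. Let $\operatorname{cost}_1$ denote the cost without its $L^2$ term. Then $\operatorname{cost}_1(y)\le\|y\|$ and $\operatorname{cost}_1(u_\omega)\le1$.

**Lemma 6.2** On a block of $r=\lfloor\gamma n\rfloor$ variables, let $(u_w)$ and $(u'_a)$ be the block families of fan-ins $t<t'$, both $\frac34r+O(n^{3/4})$. Let $Q$ project on the sets regular in this block. Draw $M=\varepsilon2^r$ independent uniform indices $a_i$, where $1/n\le\varepsilon\le1$, and put $R=\frac1M\sum u'_{a_i}u'^\top_{a_i}$. If $y=Qy$, then in the family $(u_w)$,
$$\mathbf E\operatorname{cost}_1(y-QRy)\le C\|y\|/\sqrt{\varepsilon n}.$$

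**Proof:** We first show that for every $a$,
$$Qu'_a=z_a+e_a,\qquad\operatorname{cost}_1(z_a)\le2^{o(n)},\qquad\|e_a\|^2\le C2^r/n. \tag{9}$$

Erase $t'-t$ random nonzero entries of $a$. Then, $k$ times, change the sign of a random nonzero entry. The resulting $w$ satisfies $\mathbf Eu_w(S)=F(\ell)u'_a(S)$ for $\ell\le t$, where
$$F(\ell)=(1-2\ell/t)^k\prod_{i=t+1}^{t'}(1-\ell/i)^{1/2}.$$
Alternatively, erase as before, fill $t'-t$ random zero entries with random signs, erase again, and make $3k$ sign changes. This gives the multiplier $F^3$.

The derivative of $\ln|F|$ at $r/2$ is $\frac{2k}{r-t}-\sum_i\frac1{2i-r}$. Choose an even $k=O(n^{3/4})$ making it $O(1/n)$. Then $F(r/2)=2^{-o(n)}$, and $|F|\le1$ on $[0,t]$. Put $F_1=F/F(r/2)$, and let $z_a$ have coordinates $\frac12(3F_1-F_1^3)u'_a(S)$ for $\ell\le t$. It is a combination of the two averages above, so $\operatorname{cost}_1(z_a)\le2^{o(n)}$.

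For $|\ell-r/2|\le r/10$, the second derivative of $\ln F$ is $O(n^{-5/4})$. In this range, therefore,
$$|\ln F_1|\le Cn^{-1/4}\big(1+(\ell-r/2)^2/n\big).$$
Moreover $1-\frac12(3F_1-F_1^3)=\frac12(F_1-1)^2(F_1+2)$. Squaring and summing with the weights $\binom r\ell$ gives $O(2^r/n)$. The irregular levels in this range have total weight at most $2^rn^{-\omega(1)}$. The levels outside it have weight at most $2^{(1-c)r}$ and multiplier at most $2^{o(n)}$. This proves (9).

Now let $\|y\|=1$ and $\xi(a)=\langle y,u'_a\rangle$. Then $QRy-y$ is the centred empirical mean of $\xi(a)Qu'_a$. Write $\xi=\xi'+\xi''$ with $\xi'=\xi1_{|\xi|\le L}$.

Multiplied by $\sqrt\varepsilon$, the $M$ centred summands coming from $\xi'$ have squared norm at most $4L^2/M$, covariance at most $\varepsilon L^2M^{-2}I$, and total variance at most 1. By lemma 5.1 they contribute $C/\sqrt{\varepsilon n}$.

Since $\mathbf E|\xi''|\le1/L$, the terms $\xi''(a)z_a$ contribute $2^{o(n)}/L$. The centred empirical mean of $\xi''(a)e_a$ has mean square at most $C2^r/(nM)=C/(\varepsilon n)$. △

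We now thin $B_1$ and $B_2$ alternately. Let $j^*=\lceil\log_2\log_2n\rceil$. Put $\Gamma_j=2^{j^2}$ for $j<j^*$, and $\Gamma_{j^*}=2^{(j^*)^2}\sqrt n$.

**Lemma 6.3** Let $t^{(0)}<\dots<t^{(j^*)}$ be admissible, with gaps at least $\sqrt n$. Let $x$ be supported on the regular sets. There are dictionaries of fan-in $t^{(j)}$, shift 0 and density $2^{-j}$, and vectors $y_j$ in them, such that
$$\Phi_*x=\sum_{j=0}^{j^*}\frac{\Psi_jy_j}{s_{t^{(j)}}}+\Phi_*x'+z,\qquad\operatorname{cost}(y_j)\le C\,2^{-j}\,\Gamma_j\frac{\|x\|}{\sqrt n}.$$
Here $x'$ is supported on the regular sets, $\|x'\|\le n^{-1/8}\|x\|$, and $\|z\|_\circ\le n^{-\omega(1)}\|x\|$.

**Proof:** Dictionary 0 is split. For $j\ge1$, thin $B_1$ if $j$ is odd and $B_2$ if $j$ is even, using independent uniform lists of density $2^{-j}$. Let $J_j$ be the map of definition 4.1 and $R_j=J_jJ_j^\top$. Let $Q_j$ project on the sets regular in the thinned block. By remark 2.1(3), all the $J_j$ have norm at most $n$ with probability $1-o(1)$.

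Put $x_0=x$ and $x_j=Q_jR_jx_{j-1}$, and define
$$y_0=(I-Q_1R_1)x,\qquad y_j=(I-Q_{j+1}R_{j+1})J_j^\top x_{j-1}\quad(0<j<j^*),\qquad y_{j^*}=J_{j^*}^\top x_{j^*-1}.$$
We have $\mathbf ER_j=I$ and $\mathbf ER_j^2\preceq(1+2^j)I$. Hence
$$\mathbf E\|x_j\|^2\le3\cdot2^{j(j+1)/2}\|x\|^2\le n^{o(1)}\|x\|^2,\qquad\mathbf E\|J_j^\top x_{j-1}\|^2=\mathbf E\|x_{j-1}\|^2 .$$
The vector $(I-Q_j)R_jx_{j-1}$ is an empirical mean with expectation zero. Irregular sets carry a fraction $n^{-\omega(1)}$ of each $\|u_a\|^2$, so its mean square is at most $n^{-\omega(1)}\|x\|^2$.

*Costs.* For $j=j^*$ we use $\operatorname{cost}(y_j)\le2\|y_j\|$. For $j<j^*$, let $B$ be the block thinned at step $j+1$, and let $r=|B|$. Expand $J_j^\top x_{j-1}$ (or $x$, if $j=0$) as $\mathbf E_\omega u_\omega\otimes\xi_\omega$. Here $u_\omega$ ranges over the product of the other three factors of dictionary $j$, and $\xi_\omega$ is the partial inner product with $u_\omega$. Then $\mathbf E_\omega\|\xi_\omega\|^2$ is the squared norm of the expanded vector.

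Represent each $(I-Q_{j+1}R_{j+1})\xi_\omega$ optimally for $\operatorname{cost}_1$, and apply lemma 6.2. This gives a representation $\varphi$ of $y_j$ with
$$\mathbf E\|\varphi\|_1\le C\,2^{j/2+j(j-1)/4}\|x\|/\sqrt n .$$
The family of $B$ has at most $3^r$ members, so $\|\varphi\|_2\le3^{r/2}\|y_j\|$. This term is harmless: $L^{-3}3^{r/2}$ is exponentially small, and $\mathbf E\|y_j\|\le n^{o(1)}\|x\|$.

By Markov's inequality, we can fix lists with $\|J_j\|\le n$ for which $\|x_j\|$, $\|(I-Q_j)R_jx_{j-1}\|$ and $\operatorname{cost}(y_j)$ are all at most $20\cdot2^j$ times their expectations. The costs then satisfy the stated bound.

*The identity.* Put $J_0=I$ and $x_{j^*+1}=0$. Operators on different blocks commute, so $J_jy_j$ equals $x_j-x_{j+1}$ up to a vector of norm $n^{-\omega(1)}\|x\|$. By lemma 4.4(b) and (c),
$$\Psi_jy_j/s_{t^{(j)}}=\Phi_*(x_j-x_{j+1}+e_j)+z_j .$$
Here $e_j$ is supported on the regular sets, $\|e_j\|\le n^{-1/7+o(1)}\|x\|$, and $\|z_j\|_\circ\le n^{-\omega(1)}\|x\|$. The sum over $j$ telescopes. △

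It remains to assemble these lemmas into a proof of proposition 4.1.

**Proof:** *The partition.* Choose the four blocks at random, and let $Q$ project on the regular sets. For a fixed $S$, formula (5) with $t=n$ is the law of the sizes $|S\cap B|$. On regular outcomes it is at most $Cn^{-3/2}e^{-2\chi}$. Summing over the three free sizes shows that $e^{\chi(S)}1_{S\text{ regular}}$ has bounded expectation.

If $|\ell-n/2|\le\Delta/2$, then $S$ is regular with probability $1-n^{-\omega(1)}$. Otherwise its weight in $\|\cdot\|_\circ^2$ is at most $Nn^{-\omega(1)}$. Since $\|f\|=1$, some partition therefore satisfies
$$\|\Phi_*^{-1}Qf\|\le C\sqrt{nN},\qquad\|(I-Q)f\|_\circ\le\sqrt N\,n^{-\omega(1)} .$$
Let $\Gamma$ be a large constant. Put $\Lambda=\Gamma s\sqrt N/n$ and $x=\Lambda\Phi_*^{-1}Qf$. Then $\Lambda f-\Phi_*x$ is negligible, and $\|x\|\le C\Gamma sN/\sqrt n$.

*The pieces.* Apply lemma 6.3 to $x$, then to $x'$, and so on, 128 times in all. The last remainder has $\|\Phi_*x'\|_\circ\le Nn^{-16}$.

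In each application, choose fan-ins with $s_{t^{(j)}}\sim\Gamma^2\Gamma_js$. They are admissible because $\Gamma^2\Gamma_j\le n^{0.6}$. They lie at distance $\Omega(n^{2/3})$ from one another and from $t_0$. Bounded adjustments keep the fan-ins of different applications at least 30 apart. For large $\Gamma$, each vector $y_j/s_{t^{(j)}}$ has cost at most $2^{-j}N/n$.

Apply lemma 6.1 to each of these vectors, with $q$ large enough to give $\operatorname{cost}(y')\le2^{-j-8}N/n$. It suffices to take $q_j=O(\log\Gamma+j^2)$ for $j<j^*$, and $q_{j^*}=O(\log n)$. Since $2^{j^*}\ge\log_2n$, the number of gadgets used is
$$O\Big(\sum_jq_j2^{-j}\Big)\frac Nn=O(N/n).$$

*The remainders.* The vectors $y'$ have total cost at most $N/n$, so lemma 5.4 applies to their sum. The negligible terms and the last remainder have total $\circ$-norm at most $Nn^{-15}$, so lemma 5.3 applies to their sum. We obtain a signed sum $G$ of $O(N/n)$ functions $g_w$ with
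$$\|G-\Lambda f\|_\infty\le(C_0+1)\,s\sqrt N/n .$$

*Non-degeneracy.* Distinct vectors $w$ give distinct functions $g_w$. A gadget adds at most 26 nonzero weights. Two different rounds differ by at least 30 in the total fan-in or in the fan-in on $B_3$, so they share no unit. The units of lemma 5.3 have larger fan-in than all the others.

Within each round, and within lemma 5.3, delete every draw involved in a conflict. There are $O(\log n)$ rounds in lemma 5.4 and $O(\sum_jq_j)=O(\log n)$ others, so this changes $G$ by at most $N^{0.48}=o(s\sqrt N/n)$ at any point. The remaining units are distinct.

If $\Gamma>C_0+2$, we still have $\|G-\Lambda f\|_\infty<\Lambda$. Hence $fG>0$ everywhere. △

## 7 Discussion

One hidden layer of distinct majority units is universal, with $O(2^n/n)$ units. By proposition 4.2, duplicating hidden units or giving the output unit real weights saves at most a constant factor, both in the worst case and for almost all functions.

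The constant in proposition 4.1 is very large, and we have not tried to reduce it. It would be interesting to know how close it can be brought to $1/\log_2\frac32$. Our argument proves existence only, and it does not show that an incremental training algorithm reaches this size.

The second question of [11], whether every Boolean function is a majority of distinct parities, is not settled here. Both of our constructions use the fact that there are exponentially more majority functions than points of the cube. Parities offer no such surplus.

## References

[1] J. BECK AND T. FIALA, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[2] A. BONAMI, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier, 20 (1970), pp. 335–402.

[3] J. BRUCK, *Harmonic analysis of polynomial threshold functions*, SIAM J. Discrete Math., 3 (1990), pp. 168–177.

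[4] T. M. COVER, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electronic Computers, 14 (1965), pp. 326–334.

[5] R. ELDAN, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., 23 (2013), pp. 532–569.

[6] I. M. GESSEL, *Super ballot numbers*, J. Symbolic Comput., 14 (1992), pp. 179–194.

[7] M. GOLDMANN, J. HÅSTAD, AND A. RAZBOROV, *Majority gates vs. general weighted threshold gates*, Comput. Complexity, 2 (1992), pp. 277–300.

[8] W. HOEFFDING, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] J. H. KIM AND J. R. ROCHE, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. System Sci., 56 (1998), pp. 223–252.

[10] O. MARCHAL AND J. ARBEL, *On the sub-Gaussianity of the Beta and Dirichlet distributions*, Electron. Commun. Probab., 22 (2017); arXiv:1705.00048.

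[11] E. MAYORAZ, *On the power of democratic networks*, RUTCOR Research Report 4-95, 1995; SIAM J. Discrete Math., 9 (1996), pp. 258–268.

[12] E. OZTOP, *An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$*, Neural Computation, 18 (2006), pp. 3119–3138.

[13] G. PISIER, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique.

[14] J. A. TROPP, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434; arXiv:1004.4389.
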